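\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\range}{range}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{An exponential separation between arc-search and line-search
interior-point methods under random errors in the normal equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iida and Yamashita proved that their inexact infeasible arc-search
interior-point method has a better iteration bound than its line-search
counterpart by a factor of $\sqrt n$. Their experiments use a tolerance that
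these bounds do not cover: the unmodified normal equations are solved to a
residual of $\eta\sqrt{\mu/n}$.

We show that the advantage of the arc can be exponential at this tolerance.
Suppose that the residual is a scaled vector of independent random signs and
that each method advances until one of its step-size tests is about to fail.
For every $\delta>0$ we construct problems of fixed dimension on which
arc-search finds a $\zeta$-optimal solution in $O(\log(1/\zeta))$ expected
iterations, while line-search needs at least $\zeta^{-1+\delta}$ iterations
with probability tending to one. The result needs two inequalities on the
parameters, and the values used by Iida and Yamashita satisfy both.

For worst-case residuals, we prove that arcs of order $q$ need
$\Omega(\zeta^{-1-1/q})$ iterations on every problem with a nonempty bounded
primal-dual optimal set, a nonzero right-hand side and more than one dual
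optimal solution. This order is exact when the tolerance and the step size are
capped by suitable constants.
\end{abstract}

\section{Introduction}
Most interior-point methods (IPMs) used for linear optimization problems (LOPs)
start from an infeasible point. Kojima, Megiddo and Mizuno~\cite{KMM} gave
step-size tests under which such a method converges globally, and
Zhang~\cite{Zhang} obtained a polynomial iteration bound.

An inexact IPM solves its Newton systems only approximately. In one group of
analyses, the residual of the solver enters the feasibility
equations~\cite{FJM,MJ,Korzak,BS}. The polynomial bounds in this group ask for
a residual that is essentially proportional to the duality measure $\mu$ or to
the target accuracy; see also \cite[Theorem~1]{DCAD}. In a second group, the
residual is moved into the complementarity equation~\cite{MO,AG,MFT}. The
modified normal equation system (MNES) belongs to this group. It tolerates a
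residual of $\eta\sqrt{\mu/n}$, where $n$ is the number of variables and $\eta$
is a parameter.

Arc-search IPMs, introduced by Yang~\cite{Yang}, move along an ellipse instead
of a line. Iida and Yamashita~\cite{IY} combined the ellipse with the MNES.
Their method, II-arc, finds a $\zeta$-optimal solution in $O(n^{1.5}L)$
iterations, against $O(n^2L)$ for the line-search method II-line, where $L$ is
logarithmic in $1/\zeta$. They attribute the gain to the better behavior of the
arc in the presence of errors.

These two upper bounds do not tell how much better an arc copes with errors,
because both remain the same for exact solves. Moreover, the MNES was
numerically unstable, so the experiments in \cite[Section~5.3.2]{IY} apply the
tolerance $\eta\sqrt{\mu/n}$ to the unmodified normal equation system (NES).
Errors of order $\sqrt\mu$ then enter the feasibility equations, and neither
group of polynomial bounds applies. The lower bounds of Todd and Ye~\cite{TY},
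Mut and Terlaky~\cite{MT} and Allamigeon et al.~\cite{ABGJ} do not address this
situation either. They concern the geometry of the central path in growing
dimension.

In this paper, we study both methods at this tolerance and prove two results.
\begin{enumerate}
\item \emph{The gain of the arc can be exponential}
(Theorem~\ref{thm_random}). Let the residual have independent random signs, and
let both methods advance until a step-size test is about to fail. Assume
$\beta>2\sigma$ and $\gamma<1/2$, where $\beta$, $\sigma$ and $\gamma$ are the
Armijo, centering and neighborhood parameters. For each $\delta>0$, there are
LOPs of fixed dimension and of binary length $O(\log(1/\zeta))$ on which II-arc
takes $O(\log(1/\zeta))$ expected iterations, and II-line takes at least
$\zeta^{-1+\delta}$ with probability tending to one.
\item \emph{No fixed order of the arc gives such a bound for all residuals}
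(Theorem~\ref{thm_worst}). Consider any LOP with a nonempty bounded primal-dual
optimal set, a nonzero right-hand side and more than one dual optimal solution.
Residuals within the tolerance can force $\Omega(\zeta^{-2})$ iterations of
II-line, $\Omega(\zeta^{-1.5})$ of II-arc, and $\Omega(\zeta^{-1-1/q})$ with
Taylor arcs of order $q$. These orders are exact if the tolerance and the step
size are capped by suitable constants.
\end{enumerate}
We know of no earlier separation of this kind. The residuals here are random or
adversarial, and we do not claim that conjugate gradients produce them. The
theorem of \cite{IY} for the MNES is not affected.

The separation comes from parity. Along a line, the leading error in the
duality measure is quadratic in the direction, so opposite residuals lead to
almost equal steps. Along an arc it is cubic, so opposite residuals are stopped
by different tests. When $\beta>2\sigma$, the steps away from the boundary in
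our example are longer than those toward it, and unbiased noise pushes the
iterate into the interior.

Section~\ref{sec_prelim} recalls the methods. Section~\ref{sec_example}
constructs the example, and Section~\ref{sec_proof} proves the separation.
Section~\ref{sec_worst} treats worst-case errors, and
Section~\ref{sec_conclusion} lists the questions that remain.

\subsection{Notations}
We write $e$ for the all-ones vector, $u\circ v$ for the componentwise product,
and $X,S$ for the diagonal matrices of $x,s$. The norm $\|\cdot\|$ is Euclidean
and $a_i$ is the $i$th column of $A$. A superscript $+$ marks the next iterate.
Constants in $O$, $\Omega$ and $\Theta$ may depend on the parameters of the
method and on the problem, including $n$. In Sections~\ref{sec_example}
and~\ref{sec_proof} they do not depend on the number $\varepsilon$ in the
right-hand side. They never depend on $\zeta$ or on the iteration.

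\section{Preliminaries}\label{sec_prelim}
We consider the primal-dual pair
\[
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},
\]
where $A\in\Real^{m\times n}$. Put $r_b=Ax-b$, $r_c=A^\top y+s-c$,
$\mu=x^\top s/n$ and $w=x\circ s/\mu$. An iterate is \emph{$\zeta$-optimal} if
$\mu\le\zeta$ and $\|(r_b,r_c)\|\le\zeta$. The index of the first such iterate
is $K(\zeta)$. The following is assumed in \cite{IY}.

\begin{assumption}\label{ass}
The matrix $A$ has rank $m$, an optimal solution exists, and there is
$\omega\ge1$ such that $\|(x^*,s^*)\|_\infty\le\omega$ for all optimal
solutions.
\end{assumption}

The initial point is $(x^0,y^0,s^0)=\omega(e,0,e)$. The parameters satisfy
$0<\sigma<\beta<1$ and $\gamma,\eta\in(0,1)$; our $\gamma$ is $\gamma_1$ in
\cite{IY}. A method of order $q$ computes scaled directions for $j=1,\dots,q$
from
\begin{equation}\label{system}
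\begin{aligned}
AXu^{(1)}&=-r_b+r^{(1)}, & AXu^{(j)}&=r^{(j)}/j!,\\
A^\top y^{(1)}+Sv^{(1)}&=-r_c, & A^\top y^{(j)}+Sv^{(j)}&=0,\\
u^{(1)}+v^{(1)}&=f, &
u^{(j)}+v^{(j)}&=-\textstyle\sum_{l=1}^{j-1}u^{(l)}\circ v^{(j-l)},
\end{aligned}
\end{equation}
where $f_i=\sigma/w_i-1$ and the right column is for $j\ge2$. Up to sign, the
\emph{error} $r^{(j)}$ is the residual of the $j$th NES. Errors are
\emph{admissible} if
\begin{equation}\label{tolerance}
\|r^{(j)}\|\le\tau(\mu):=\eta\sqrt{\mu/n}.
\end{equation}
The search curve is $x(t)=x\circ(e+\sum_j\phi_j(t)u^{(j)})$,
$s(t)=s\circ(e+\sum_j\phi_j(t)v^{(j)})$ and $y(t)=y+\sum_j\phi_j(t)y^{(j)}$ for
$t\in(0,1]$. The Taylor arc of order $q$ (see \cite{MAR}) has $\phi_j(t)=t^j$,
and II-line is the case $q=1$. II-arc has $q=2$, $\phi_1(t)=t$ and
$\phi_2(t)=2(1-\sqrt{1-t^2})$. In the notation of \cite{IY}, $t=\sin\alpha$,
$u^{(1)}=-X^{-1}\dot x$ and $u^{(2)}=X^{-1}\ddot x/2$.

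A step $t$ is \emph{acceptable} if $(x(t),s(t))>0$ and it passes the tests of
\cite{KMM,IY}:
\begin{equation}\label{tests}
x_i(t)s_i(t)\ge\gamma\mu(t)\ \text{ for all } i,\qquad
(1-t)\mu\le\mu(t)\le(1-(1-\beta)t)\mu .
\end{equation}
Let $\hat t$ be the supremum of those $t$ for which all of $(0,t]$ is
acceptable. We read the largest-step rule of \cite{IY} as the choice of
$\hat t$, so the curve may not leave the orthant on its way. The step $\hat t$
is itself acceptable whenever $\mu(\hat t)>0$. We do not include the
backtracking or the shortcuts for the second system in the code of \cite{IY}.

All iterates satisfy $\gamma\le w_i\le n$. With $\nu_k=\prod_{i<k}(1-t_i)$, we
have $r_c^k=\nu_kr_c^0$ and $\nu_k\le\mu_k/\mu_0$. Also,
\begin{equation}\label{residual_step}
\|r_b^+-(1-t)r_b\|\le2t\max_j\|r^{(j)}\|.
\end{equation}
Multiplying out and using \eqref{system}, we get
\[
x(t)\circ s(t)/\mu=(1-t)w+t\sigma e+w\circ R(t).
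\]
Here $R(t)=\sum_{j+l>q}t^{j+l}u^{(j)}\circ v^{(l)}$ for Taylor arcs. For
II-arc, the identity $\phi_2-t^2=\phi_2^2/4$ gives
\begin{equation}\label{R_arc}
R(t)=t\phi_2\,(u^{(1)}\circ v^{(2)}+u^{(2)}\circ v^{(1)})
+\phi_2^2\,(u^{(2)}\circ v^{(2)}-\tfrac14u^{(1)}\circ v^{(1)}).
\end{equation}
With $\bar R=w^\top R/n$, the tests \eqref{tests} become
\begin{subequations}\label{testsR}
\begin{gather}
(1-t)(w_i-\gamma)+(1-\gamma)\sigma t+w_iR_i(t)-\gamma\bar R(t)\ge0,\label{testG}\\
-\sigma t\le\bar R(t)\le(\beta-\sigma)t.\label{testgh}
\end{gather}
\end{subequations}
If they hold on $(0,t]$ with $t<1$, positivity follows by continuity.

\begin{lemma}\label{lem_step}
Let $\rho\ge1$ and $\|u^{(j)}\|,\|v^{(j)}\|=O(\rho^j)$ for all $j$. Then
\begin{equation}\label{R_lead}
R(t)=t^{q+1}\sum_{j+l=q+1}u^{(j)}\circ v^{(l)}+O((t\rho)^{q+2})
\qquad(t\le1/\rho),
\end{equation}
and $\hat t=\Omega(\rho^{-1-1/q})$. If also $\|u^{(1)}\|=\Omega(\rho)$, then
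$\hat t=O(1/\rho)$.
\end{lemma}
\begin{proof}
The formulas for $R$ give \eqref{R_lead}, since $\phi_2=t^2+O(t^4)$. Hence
$R(t)/t=O(t^q\rho^{q+1})$, and \eqref{testsR} holds as long as this is below a
small constant.

If the last claim fails, there is a sequence of cases with
$\hat t\rho\to\infty$ and $|u_i^{(1)}|=\Omega(\rho)$ for a fixed $i$. Along a
subsequence, $x_i(h/\rho)/x_i$ and $s_i(h/\rho)/s_i$ converge for each $h\ge0$
to polynomials in $h$. Both have constant term $1$ and the first is not
constant, so their product is unbounded. But
$0<x_i(t)s_i(t)/(x_is_i)\le n/\gamma$ for acceptable $t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_residual}
If the errors are admissible and $\mu_{k+1}\ge c_0\mu_k$ for all $k$ and some
$c_0\in(0,1)$, then $\|r_b^k\|=O(\sqrt{\mu_k})$.
\end{lemma}
\begin{proof}
For large $C$ we have $C(1-t)+2t\le C\sqrt{\max\{1-t,c_0\}}$ on $[0,1]$. Thus
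$\|r_b^k\|\le C\sqrt{\mu_k}$ follows from \eqref{residual_step} by induction.
\end{proof}

We also use Ville's inequality: a nonnegative supermartingale ever exceeds $h$
times its initial value with probability at most $1/h$.

\section{The proposed example}\label{sec_example}
From here through Theorem~\ref{thm_random}, we assume
\begin{equation}\label{parameters}
\beta>2\sigma,\qquad\gamma<1/2 .
\end{equation}
Equivalently, $\beta':=\min\{\beta-\sigma,\ (1-\gamma)\sigma/\gamma\}$ exceeds
$\sigma$. The experiments in \cite{IY} use $\sigma=0.4$, $\beta=0.9$ and
$\gamma=0.1$, which satisfy \eqref{parameters}.

Let $\ell\ge7$ be an integer, $H=2^\ell$, $m=2\ell+2$ and $n=m+1$. For
$\xi\in\Real^m$, put
\[
Y=H\Big(\sum_{i=1}^{2\ell}2^{i-1}\xi_i+\xi_{2\ell+1}\Big),\qquad
Y_1=Y+\xi_m,\qquad Y_2=Y-\xi_m .
\]
Let $B$ be the invertible matrix with
$B\xi=(Y_1,Y_2,\xi_1,\dots,\xi_{2\ell})^\top$. For $\varepsilon\in[0,1]$, the
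problem $\mathrm P(\ell,\varepsilon)$ has the data
\[
A=[\,B^{-1}\ \ 0\,],\qquad b=B^{-1}(\varepsilon,\varepsilon,1,\dots,1)^\top,
\qquad c=e .
\]
The pair $x^*=(\varepsilon,\varepsilon,1,\dots,1,0)$, $s^*=(0,\dots,0,1)$ is
optimal. For $\varepsilon>0$ it is the only optimal pair, so
Assumption~\ref{ass} holds with $\omega=1$. For $\varepsilon=0$ the dual
optimal set is unbounded. In both cases we start at $(e,0,e)$, where $r_c=0$.

In the \emph{random model}, each iteration draws an independent uniform
$\xi\in\{-1,1\}^m$ and has the error
\[
r^{(1)}=\theta\xi,\qquad\theta=\tau(\mu)/\sqrt m .
\]
This error is symmetric and meets \eqref{tolerance} with equality. The second
error of II-arc may be any admissible vector depending on the signs drawn so
far. Both methods take the step $\hat t$.

The sum $\sum_{i\le2\ell}2^{i-1}\xi_i$ is uniform on the $H^2$ odd integers
between $-H^2$ and $H^2$. Hence $Y$ is a multiple of $2H$, no value of $Y$ has
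probability above $H^{-2}$, and
\begin{equation}\label{law}
\Prob(Y=0)=H^{-2},\qquad|Y|\le H^3,\qquad\E[Y^{-2};\,Y\ne0]\le H^{-4}.
\end{equation}
Most errors thus move $x_1$ and $x_2$ in the same direction. A few small errors
move them in opposite directions. We will see that the first kind governs
II-arc and the second kind governs II-line.

We measure the noise relative to the distance from the boundary by
\[
\rho_1=\theta/x_1,\qquad\rho_2=\theta/x_2,\qquad\rho=\max\{\rho_1,\rho_2\}.
\]
When $\rho$ is large, it has the order of $\|X^{-1}\dot x\|_\infty$. Zanetti and
Gondzio~\cite{ZG} use a bound on that norm as part of a stopping rule for the
inner solver.

\begin{lemma}\label{lem_basic}
Let $\zeta$ be small and $\varepsilon\le\zeta^2$. At every iteration
$k<K(\zeta)$ of either method, the following hold.
\begin{enumerate}
\item[(a)] $\mu^+=\Omega(\mu)$, $\zeta=O(\theta)$, $\varepsilon=O(\zeta\theta)$
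and $x_1+x_2=O(\theta)$.
\item[(b)] For $i=1,2$,
\begin{equation}\label{direction}
u_i^{(1)}=Y_i\rho_i-1+\varepsilon/x_i,\qquad u_i^{(2)}=O(\rho_i).
\end{equation}
For $i\ge3$ all $u_i^{(j)},v_i^{(j)}$ are $O(1)$. Moreover, $|u_i^{(1)}|\le2$
for $3\le i\le m$, and $v_n^{(1)}=0$.
\item[(c)] $\hat t=\Omega(\rho^{-2})$, $\hat t=O(1/\rho)$, and
$x_i^+/x_i=\Theta(1)$ for $i=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last column of $A$ is zero, so $v_n^{(j)}=0$ and $R_n=0$. Therefore
$n\mu^+\ge x_n^+s_n^+\ge\min\{\gamma,\sigma\}\mu$. By
Lemma~\ref{lem_residual}, $\|r_b\|=O(\theta)$. Since
$\zeta<\max\{\mu,\|r_b\|\}$ and $x_i=\varepsilon+(Br_b)_i$ for $i=1,2$, we
get~(a).

For $i\le m$, \eqref{system} gives $x_iu_i^{(1)}=x_i^*-x_i+(Br^{(1)})_i$ and
$x_iu_i^{(2)}=(Br^{(2)})_i/2$. For $3\le i\le m$, induction gives
$|x_i-1|\le2\tau(1)\le1/2$. Together with the last row of \eqref{system}, this
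proves~(b).

We have $|Y_i|\ge1$, $\varepsilon/x_i=O(\zeta\rho_i)$ and $\rho=\Omega(1)$.
Lemma~\ref{lem_step}, applied with $1+\rho$, gives the bounds on $\hat t$; the
upper bound is trivial for bounded $\rho$. Thus $x_i^+/x_i$ and $s_i^+/s_i$ are
$O(1)$. Their product is at least $\gamma\mu^+/(n\mu)=\Omega(1)$, which
proves~(c).
\end{proof}

\section{Theoretical proof}\label{sec_proof}
The separation consists of the next two propositions. Both concern the random
model on $\mathrm P(\ell,\varepsilon)$ and hold uniformly in
$\varepsilon\in[0,\zeta^2]$ as $\zeta\to0$.

\begin{proposition}\label{prop_arc}
If $\sqrt H>16/(\sqrt{\beta'}-\sqrt\sigma)$, then II-arc satisfies
$\E K(\zeta)=O(\log(1/\zeta))$.
\end{proposition}

\begin{proposition}\label{prop_line}
Let $0<\delta<1/3$. If $\ell$ is large enough, then II-line satisfies
$\Prob(K(\zeta)\ge\zeta^{-1+3\delta})\to1$.
\end{proposition}

We prove each of them after estimating the step sizes. In one-step estimates,
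$\E$ is conditional on the past. The symbol $o(\cdot)$ refers to
$\rho\to\infty$ and $\zeta\to0$ with $\ell$ fixed, uniformly in the iterate and
the errors.

\subsection{The upper bound for II-arc}
Put $\Lambda_0=(3n/\gamma)^{1/3}$ and
\[
\kappa_0=\frac{w_1\rho_1^3+w_2\rho_2^3}{n},\qquad
\kappa=\frac{w_1|Y_1|^3\rho_1^3+w_2|Y_2|^3\rho_2^3}{n}.
\]
Both are $\Theta(\rho^3)$, and $\kappa$ has the same value at $\xi$ and $-\xi$.

\begin{lemma}\label{lem_arc}
For large $\rho$ and small $\zeta$, the step of II-arc satisfies the following.
\begin{enumerate}
\item[(a)] If $Y>0$, then $\beta'-o(1)\le\kappa\hat t^{\,2}\le1$.
\item[(b)] If $Y<0$, then $\kappa\hat t^{\,2}\le\sigma+o(1)$.
\item[(c)] If $Y=0$ and $x_1/x_2\notin[1/\Lambda_0,\Lambda_0]$, then
$\kappa_0\hat t^{\,2}\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{system} and \eqref{direction}, for $i=1,2$,
\[
u_i^{(1)}=Y_i\rho_i+o(\rho),\quad v_i^{(1)}=-Y_i\rho_i+o(\rho),\quad
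u_i^{(2)}=O(\rho),\quad v_i^{(2)}=Y_i^2\rho_i^2+o(\rho^2).
\]
For $t=O(1/\rho)$, \eqref{R_arc} then gives
\begin{equation}\label{cubic}
R_i(t)=t^3\big(Y_i^3\rho_i^3+o(\rho^3)\big)\quad(i=1,2),\qquad
R_i(t)=O(t^3)\quad(i\ge3).
\end{equation}
If $Y\ne0$, then $Y_1$ and $Y_2$ have the sign of $Y$, so
$\bar R(t)=\operatorname{sign}(Y)\,\kappa t^3(1+o(1))$. The upper bounds in (a)
and (b) follow from \eqref{testgh}. If $Y>0$, we also have
$w_iR_i(t)\ge-o(\kappa t^3)$ for all $i$. Thus \eqref{testG} holds while
$\kappa t^2\le(1-\gamma)\sigma/\gamma-o(1)$, and \eqref{testgh} holds while
$\kappa t^2\le\beta-\sigma-o(1)$. This completes~(a).

In case (c), one of $w_1\rho_1^3$ and $w_2\rho_2^3$ is at least three times the
other. Hence $|\bar R(t)|\ge(1/2-o(1))\kappa_0t^3$, and \eqref{testgh} gives
the claim.
\end{proof}

In the remaining case, $Y=0$ and $x_1/x_2\in[1/\Lambda_0,\Lambda_0]$, the cubic
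terms may cancel and the step may be much longer. We choose a potential that
such steps can hardly worsen.

\begin{proof}[Proof of Proposition~\ref{prop_arc}]
By Lemma~\ref{lem_basic}(c), there is $\Lambda_1\ge\Lambda_0$ such that
$x_1/x_2\in[1/\Lambda_0,\Lambda_0]$ implies
$x_1^+/x_2^+\in[1/\Lambda_1,\Lambda_1]$. Take a smooth $\psi:\Real\to[0,1]$
with $\psi(h)=1/(1+\exp(-h))$ for $|h|\le\log\Lambda_1$, with $\psi=1$ near
$-\infty$ and with $\psi=0$ near $+\infty$. Define $F$ by
\[
\log F=\log(2x_2)+\int_0^{\log(x_1/x_2)}\psi(h)\,dh .
\]
Then $F=\Theta(\min\{x_1,x_2\})$, and $F=x_1+x_2$ when
$x_1/x_2\in[1/\Lambda_1,\Lambda_1]$. As a function of $(\log x_1,\log x_2)$,
$\log F$ has a bounded Hessian and the gradient
$(\lambda_1,\lambda_2)=(\psi,1-\psi)$. The choice of $\psi$ near $\pm\infty$
gives $\tilde\rho:=\lambda_1\rho_1+\lambda_2\rho_2=\Theta(\rho)$.

Let $\rho$ be large. In the three cases of Lemma~\ref{lem_arc}, we have
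$\hat t=O(\rho^{-3/2})$ and $x_i^+/x_i=1+\hat tY_i\rho_i+o(\rho^{-1/2})$.
Therefore
\begin{equation}\label{F_step}
F/F^+=1-\hat t\,(\lambda_1Y_1\rho_1+\lambda_2Y_2\rho_2)+o(\rho^{-1/2}).
\end{equation}
In the remaining case, $Y_1+Y_2=0$ and $\hat t=O(1/\rho)$. Hence
$F^+\ge(1-\hat t)F-O(\hat t^{\,2}\theta)$, which gives $F/F^+\le1+O(1/\rho)$.

Pair each $\xi$ with $Y>0$ with $-\xi$. By Lemma~\ref{lem_arc}(a) and (b), the
two terms subtracted in \eqref{F_step} add up, apart from $o(\rho^{-1/2})$, to
at least
\[
(\sqrt{\beta'}-\sqrt\sigma)\,\frac{(Y-1)\tilde\rho}{(Y+1)^{3/2}\sqrt{\kappa_0}}
\ \ge\ \frac{\sqrt{\beta'}-\sqrt\sigma}{2H^{3/2}}\,
\frac{\tilde\rho}{\sqrt{\kappa_0}}\qquad[\because\ 4\le Y\le H^3].
\]
Using $\Prob(Y>0)\ge1/4$, \eqref{law} and Lemma~\ref{lem_arc}(c), we obtain
\[
\E[F/F^+]\le1-\Big(\frac{\sqrt{\beta'}-\sqrt\sigma}{8H^{3/2}}-\frac2{H^2}\Big)
\frac{\tilde\rho}{\sqrt{\kappa_0}}+o(\rho^{-1/2})=1-\Omega(\rho^{-1/2}).
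\]
Put $V=\theta/F=\Theta(\rho)$. Since $\theta^+\le\theta$, there is a constant
$\underline\rho$ such that $\E V^+\le V-1$ whenever $\rho\ge\underline\rho$ and
$\zeta$ is small.

If $\rho<\underline\rho$, Lemma~\ref{lem_basic}(c) gives $V^+=O(1)$ and
$\log\mu^+\le\log\mu-\Omega(1)$. Thus, for a large constant $C$, the potential
$V+C\log\mu$ decreases in expectation by at least $1$ at every iteration
$k<K(\zeta)$. It starts at $O(1)$. By Lemma~\ref{lem_basic}(a),
$\mu_k=\Omega(\zeta^2)$ for $k\le K(\zeta)$, so the potential stays above
$-O(\log(1/\zeta))$. Summing the expected decreases proves the proposition.
\end{proof}

\subsection{The lower bound for II-line}
Let $K^*$ be the smaller of $\lceil1/\zeta\rceil$ and the first index with
$\mu_k\le\zeta$. Then $K^*\le K(\zeta)$, and we consider only iterations
$k<K^*$. Put $P=-w\circ u^{(1)}\circ v^{(1)}$ and $\bar P=e^\top P/n$. When
$\bar P>0$, the tests \eqref{testsR} read
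\begin{equation}\label{tests_line}
t\bar P\le\sigma,\qquad
t(P_i-\gamma\bar P)\le(1-\gamma)\sigma+(1/t-1)(w_i-\gamma).
\end{equation}
If a step passes them, so does every shorter step.

For large $\rho$, \eqref{direction} gives $\bar P=\Omega(\rho^2)$. Hence, for
all $\rho$,
\begin{equation}\label{short}
\hat t=O(\rho^{-2}).
\end{equation}
It follows that $x_i^+/x_i=1+O(1/\rho)$ for $i=1,2$. With
Lemma~\ref{lem_basic}(c), this gives $\rho^+\le\rho+O(1)$. Before $K^*$ we thus
have $\rho=O(1/\zeta)$ and $\theta=\Omega(\sqrt\zeta)$, and so
\begin{equation}\label{bias}
\varepsilon/x_i\le\varepsilon\rho/\theta=O(\sqrt\zeta)\qquad(i=1,2).
\end{equation}

The next lemma says that the step is almost an even function of the error.

\begin{lemma}\label{lem_line}
If $\ell$ is large enough, then for large $\rho$ and small $\zeta$,
\[
\rho\,|\E[\hat tY]|\le\tfrac\delta4\,\E\hat t,\qquad
\rho\,|\E[\hat tY_i]|=O(\E\hat t)\quad(i=1,2).
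\]
\end{lemma}
\begin{proof}
In this proof, $\lesssim$ and $\asymp$ hide only factors bounded by a
polynomial in $n$ that depends on $\sigma$ and $\gamma$. Put $T=(1+|Y|)\rho$.
We have $P_i=w_iu_i^{(1)}(u_i^{(1)}-f_i)$ with $|f_i|\le1/\gamma$. By
Lemma~\ref{lem_basic}(b) and \eqref{bias},
\[
|P_i-w_iY_i^2\rho_i^2|\lesssim T\quad(i=1,2),\qquad|P_i|\lesssim1\quad(i\ge3).
\]
Therefore $\bar P\asymp\|P\|_\infty\asymp T^2$ and
$\Delta:=\|P(\xi)-P(-\xi)\|_\infty\lesssim T$. By \eqref{tests_line},
$\sigma/(2\|P\|_\infty)\le\hat t\le\sigma/\bar P$, so $\hat t\asymp T^{-2}$.

Put $D=4\Delta/\bar P(\xi)\lesssim1/T$ and $t=\hat t(\xi)$. Replacing $P(\xi)$
by $P(-\xi)$ raises each left-hand side of \eqref{tests_line} by at most
$2t\Delta\le D\sigma/2$. Each right-hand side is at least $\sigma/2$ and is
nonincreasing in $t$. Hence $\hat t(-\xi)\ge\hat t(\xi)/(1+D)$. By symmetry,
$|\hat t(\xi)-\hat t(-\xi)|\lesssim T^{-3}$. Since $Y$ is odd in $\xi$,
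\eqref{law} gives
\[
|\E[\hat tY]|=\tfrac12\big|\E[(\hat t(\xi)-\hat t(-\xi))Y]\big|
\lesssim\rho^{-3}H^{-4},\qquad
\E\hat t\ge\E[\hat t;\,Y=0]\gtrsim\rho^{-2}H^{-2}.
\]
The first claim follows because $H^2=2^{n-3}$ outgrows every polynomial in $n$.
The same pairing gives $|\E[\hat tY_i]|\lesssim\rho^{-3}$, which proves the
second.
\end{proof}

\begin{lemma}\label{lem_martingale}
There are constants $\underline\rho$ and $C_1$ such that, for small $\zeta$,
none of
\[
N=(x_1+x_2)\mu^{\delta-1},\qquad N_1=x_1\mu^{C_1},\qquad N_2=x_2\mu^{C_1}
\]
increases in expectation at an iteration with $\rho\ge\underline\rho$.
\end{lemma}
\begin{proof}
Write $t=\hat t$. From \eqref{tests}, \eqref{direction}, \eqref{short} and
\eqref{bias},
\begin{align*}
N^+/N&\le\Big(1-t+\frac{2t(\theta Y+\varepsilon)}{x_1+x_2}\Big)(1-t)^{\delta-1}
=1-\delta t+\frac{2\theta}{x_1+x_2}\,tY+o(t),\\
N_i^+/N_i&\le(1+tY_i\rho_i)(1-(1-\beta)t)^{C_1}
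=1+\rho_itY_i-C_1(1-\beta)t+o(t).
\end{align*}
Since $\theta/(x_1+x_2)\le\rho$, Lemma~\ref{lem_line} gives the claim if we
choose first $C_1$ and then $\underline\rho$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_line}]
Call an iteration $k<K^*$ \emph{free} if $\rho<\underline\rho$. We first show
that there are few free iterations.

Suppose that $\rho_i\ge\overline\rho$ at an iteration $k_0$, where
$\overline\rho\ge\underline\rho$ is a large constant. Stop the process at the
next free iteration or at $K^*$. By Lemma~\ref{lem_martingale} and Ville's
inequality, with probability at least $1/2$ neither $N$ nor $N_i$ exceeds four
times its value at $k_0$. Put $h=\mu_{k_0}/\mu_k\ge1$. On this event, up to and
including the stopping time,
\[
\rho\ge\frac{\theta}{x_i}\ge\frac{\overline\rho}4\,h^{-C_1-1/2},\qquad
\rho\ge\frac{\theta}{x_1+x_2}=\Omega(h^{1/2-\delta}),
\]
where the second bound uses $x_1+x_2=O(\theta)$ at $k_0$. For large
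$\overline\rho$, one of these bounds exceeds $\underline\rho$ for every
$h\ge1$. Thus, with probability at least $1/2$, no free iteration follows
$k_0$.

While $\rho<\overline\rho$, the step is bounded below by a constant. If $Y<0$,
then $x_i^+\le(1-\hat t)x_i$ for $i=1,2$ and
$\theta^+\ge\sqrt{1-\hat t}\,\theta$, so $\rho$ grows by a constant factor
greater than $1$. As $\rho=\Omega(1)$, a bounded number of consecutive draws
with $Y<0$ leads to $\rho\ge\overline\rho$ or to $K^*$. Hence each free
iteration is, with probability $\Omega(1)$, followed by only $O(1)$ further
ones. The number of free iterations therefore has a geometric tail, uniformly
in $\zeta$ and $\varepsilon$.

By Lemma~\ref{lem_basic}, $N^+\le C_2N$ for a constant $C_2\ge1$. Let $G_k$
count the free iterations before $k$. Then $C_2^{-G_k}N$, stopped at $K^*$, is
a supermartingale. Given $p>0$, Ville's inequality and the geometric tail yield
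a constant $C_3$ such that, with probability at least $1-p$, we have $N\le C_3$
up to $K^*$. On this event, with constants depending on $p$,
\[
\rho\ge\frac{\theta}{x_1+x_2}=\Omega(\mu^{\delta-1/2}),\qquad
\hat t=O(\mu^{1-2\delta})\qquad[\because\eqref{short}].
\]
Since $\mu^+\ge\max\{1-\hat t,\Omega(1)\}\mu$, the quantity $\mu^{2\delta-1}$
grows by $O(1)$ per iteration. Hence $K^*=\Omega(\zeta^{-1+2\delta})$, which
exceeds $\zeta^{-1+3\delta}$ for small $\zeta$. As $p$ is arbitrary, the proof
is complete.
\end{proof}

\subsection{The separation}
Propositions~\ref{prop_arc} and~\ref{prop_line} together give the main theorem.

\begin{theorem}\label{thm_random}
Assume $\beta>2\sigma$ and $\gamma<1/2$, and let $\delta\in(0,1)$. For every
sufficiently large $\ell$, the following hold in the random model on
$\mathrm P(\ell,\varepsilon)$ as $\zeta\to0$, uniformly in
$\varepsilon\in[0,\zeta^2]$:
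\[
\text{II-arc:}\quad\E K(\zeta)=O(\log(1/\zeta)),\qquad\qquad
\text{II-line:}\quad\Prob\big(K(\zeta)\ge\zeta^{-1+\delta}\big)\to1 .
\]
\end{theorem}

With $\zeta=2^{-L}$ and $\varepsilon=\zeta^2$, the problem satisfies
Assumption~\ref{ass} and has binary length $\Theta(L)$. II-arc takes $O(L)$
expected iterations, and II-line takes at least $2^{(1-\delta)L}$ with
probability tending to one. With exact solves both take $O(L)$ iterations by
\cite{IY}, so the whole gap is caused by the errors. With $\varepsilon=0$, a
single problem serves for all $\zeta$.

The condition $\beta>2\sigma$ is not among the parameter conditions of
\cite{IY}. If it is reversed, the same mechanism can work against the arc.

\begin{proposition}\label{prop_reverse}
Let $\sigma<\beta<2\sigma$. Run II-arc with the step $\hat t$ on
$\min\{x:x=\varepsilon,\ x\ge0\}$ from $(1,0,1)$, with $r^{(2)}=0$ and
$r^{(1)}=\tau(\mu)\xi$ for independent uniform signs $\xi$. For every
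sufficiently small $\varepsilon>0$, we have $\inf_k\mu_k>0$ with positive
probability.
\end{proposition}
\begin{proof}
Put $\theta=\tau(\mu)$ and $\rho=\theta/x$. Since $n=1$, \eqref{testgh} implies
\eqref{testG}. Let $\rho$ be large and $\varepsilon/\theta$ small. As in
\eqref{cubic}, $\rho^3\hat t^{\,2}$ is close to $\beta-\sigma$ for $\xi=1$ and
close to $\sigma$ for $\xi=-1$. Thus, for a constant $c_1>0$,
\[
\E[x^+-x]=\E[\hat t(\theta\xi+\varepsilon-x)]\le-c_1\theta\,\E\hat t
\le c_1\E[\theta^+-\theta].
\]
If $\xi=-1$ and $\varepsilon\le\theta/2$, then
$\rho^+\ge\rho/\sqrt{1-\hat t}$, and positivity gives $\hat t\le1/(1+\rho/2)$.
Initially $\rho=\eta$. By Lemma~\ref{lem_step}, a bounded number of initial
draws $\xi=-1$ therefore reaches any prescribed level $\rho\ge\overline\rho$.
The value $\theta^\circ$ of $\theta$ at that time is bounded below
independently of small $\varepsilon$.

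From then on, $x+c_1(\theta^\circ-\theta)$ is a nonnegative supermartingale for
as long as $\rho$ is large and $\varepsilon/\theta$ is small. With probability
at least $1/2$, it never exceeds $2\theta^\circ/\overline\rho$. For large
$\overline\rho$, this keeps $\theta\ge\theta^\circ/2$ and
$\rho\ge\overline\rho/4$ forever.
\end{proof}

\section{Worst-case errors}\label{sec_worst}
We now allow arbitrary admissible errors and drop \eqref{parameters}. The
method is II-arc, with $q=2$, or uses Taylor arcs of a fixed order $q\ge1$. Put
$a=(1+1/q)/2$.

\begin{proposition}\label{prop_worst}
Let Assumption~\ref{ass} hold, let $b\ne0$, and suppose that the dual optimal
solution is not unique. For every rule that selects acceptable steps
$t_k\le\hat t_k$, there are admissible errors such that
$\max\{\mu_k,\|r_b^k\|\}=\Omega(k^{-1/(2a)})$ for $k\ge1$. The constant may
depend on the rule.
\end{proposition}

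We prepare the proof with two standard facts; the second underlies
\cite[Lemma~6.3]{Wright}. The spaces $\cU=\ker(AX)$ and
$\cV=\range(S^{-1}A^\top)$ are orthogonal complements for the inner product
$\sum_iw_iu_iv_i$. Hence
\begin{equation}\label{projection}
u\in\bar u+\cU,\ \ v\in\bar v+\cV\ \Longrightarrow\
\|u-\bar u\|+\|v-\bar v\|=O(\|u+v-\bar u-\bar v\|).
\end{equation}
If $A\tilde x=Ax$ and $s-\tilde s\in\range A^\top$, then
\begin{equation}\label{identity}
\tilde x^\top s+\tilde s^\top x=n\mu+\tilde x^\top\tilde s .
\end{equation}
Since the dual optimal set is bounded, there is $\bar x>0$ with $A\bar x=b$.

Let $(x^*,y^*,s^*)$ be a strictly complementary solution, and let $I$ be the
support of $x^*$. The dual optimal set is a polytope of positive dimension with
direction space $\ker A_I^\top$. Take $(\hat y,\hat s)$ in the relative
interior of one of its facets. Let $J=\{i\notin I:\hat s_i=0\}$, let $\chi$ be
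the indicator vector of $J$, and fix $l\in J$. For $i\in J$, the function
$y\mapsto a_i^\top y/s_i^*$ vanishes on the direction space of the facet and
equals $1$ at $\hat y-y^*$. These functions therefore agree on
$\ker A_I^\top$, that is,
\begin{equation}\label{parallel}
a_i/s_i^*-a_l/s_l^*\in\range A_I\qquad(i\in J).
\end{equation}
We use the admissible errors
\begin{equation}\label{adversary}
r^{(1)}=\vartheta'b+z'A\chi,\qquad
\vartheta'=|z'|=\frac{\tau(\mu)}{\|b\|+\|A\chi\|},\qquad r^{(j)}=0\quad(j\ge2).
\end{equation}
They keep the residual in the form $r_b=\nu r_b^0+\vartheta b+zA\chi$, with
$\vartheta^+=\vartheta+t(\vartheta'-\vartheta)$ and $z^+=z+t(z'-z)$. Put
$Z=z/\mu$.

\begin{lemma}\label{lem_worst}
There is $Z_0\ge1$ with the following property. Fix $Z_1$, let $\mu$ be small
enough, and let $\vartheta\in[0,1]$ and $0\le Z\le Z_1$. For either sign of
$z'$ in \eqref{adversary}, we have $\hat t=O(\sqrt\mu)$. If also $Z\ge Z_0$,
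then $\hat t=O(\mu^a)$. These two constants may depend on $Z_1$.
\end{lemma}
\begin{proof}
We may assume $z\le1$. Apply \eqref{identity} with
\[
\tilde x=\nu x^0+(1-\nu+\vartheta)x^*+z\chi,\qquad
\tilde s=\nu s^0+(1-\nu)\hat s .
\]
Here $\tilde x^\top\tilde s=O(\nu)=O(\mu)$, so $X^{-1}\tilde x$ and
$S^{-1}\tilde s$ are $O(1)$. Since $\tilde x\ge x^*+z\chi$ and
$\tilde s\ge\hat s$, we get
\begin{equation}\label{sizes}
x_i=\Omega(1)\ \ (i\in I),\qquad x_i=\Omega(z)\ \ (i\in J),\qquad
s_i=\Omega(1)\ \ (i\notin I\cup J).
\end{equation}
The products $x_is_i=\Theta(\mu)$ give upper bounds on the complementary
variables. The equation $(s^*-\hat s)^\top(x-\tilde x)=0$ then yields
\begin{equation}\label{average}
\sum_{i\in J}s_i^*(x_i-z)=O(\mu),\qquad\text{so}\qquad
x_i=O(z+\mu)\quad(i\in J).
\end{equation}
Using $\bar x$ instead of $x^*$ in $\tilde x$ shows that $s=O(1)$. Finally,
\eqref{system} gives $u^{(1)}\in\cU+X^{-1}d$ with
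$d=\nu(x^*-x^0)+(\vartheta'-\vartheta)x^*+(z'-z)\chi$, and
$v^{(1)}\in\cV+\nu S^{-1}(\hat s-s^0)$. Thus
\begin{equation}\label{cosets}
u^{(1)}\in\cU+(z'-z)X^{-1}\chi+O(1),\qquad v^{(1)}\in\cV+O(1).
\end{equation}
None of the constants so far depends on $Z_1$.

We prove the first claim. Since $X^{-1}=O(1/\mu)$, \eqref{cosets} and
\eqref{projection} give $\|u^{(j)}\|,\|v^{(j)}\|=O(\mu^{-j/2})$ by induction on
$j$. Moreover,
\[
(s^*-\hat s)^\top Xu^{(1)}=(s^*-\hat s)^\top d=z'\chi^\top s^*+O(\mu),
\]
while $X(s^*-\hat s)=O(\mu)$ for $Z\le Z_1$. Hence
$\|u^{(1)}\|=\Omega(\mu^{-1/2})$, and Lemma~\ref{lem_step} gives
$\hat t=O(\sqrt\mu)$.

For the second claim, let $Z\ge1$, $\lambda=(z'-z)/z$ and
$\Delta=1/Z+z+1/|\lambda|$. The constants in the next two estimates are again
independent of $Z_1$. By \eqref{parallel} and \eqref{average},
\[
AX(\chi-zX^{-1}\chi)=\sum_{i\in J}(x_i-z)a_i=O(\mu)\,a_l+A_I\,O(z).
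\]
With \eqref{sizes}, this shows $zX^{-1}\chi\in\cU+\chi+O(\Delta)$. Next,
$s-\tilde s$ lies in $\range A^\top$ and is $O(\mu)$ on $I$. So
\eqref{parallel} gives $s_i/s_i^*=s_l/s_l^*+O(\mu)$ for $i\in J$. The vector
$(s_l/s_l^*)S^{-1}(s^*-\hat s)\in\cV$ therefore equals $0$ on $I$, $1+O(z)$ on
$J$, and $O(1/Z)$ elsewhere. Thus $\chi\in\cV+O(\Delta)$.

Now \eqref{cosets} and \eqref{projection} give, by induction on $j$,
\[
u^{(1)}=\lambda(\chi+O(\Delta)),\qquad u^{(j)}=\lambda^jO(\Delta)\ \ (j\ge2),
\qquad v^{(j)}=(-\lambda)^j(\chi+O(\Delta))\ \ (j\ge1).
\]
The sum in \eqref{R_lead} is then $\lambda(-\lambda)^q(\chi+O(\Delta))$. If
$Z_0$ is large, $Z_0\le Z\le Z_1$ and $\mu$ is small, then $\Delta$ is small.
In that case $|\bar R(t)|=\Omega(|t\lambda|^{q+1})$ while $|t\lambda|$ is below
a small constant. Hence \eqref{testgh} fails at some
$t=O(|\lambda|^{-1-1/q})$. Since $|\lambda|=\Theta(\mu^{-1/2})$, the claim
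follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_worst}]
Solve exactly until $\mu$ is below a small threshold; at that time
$\vartheta=z=0$. From then on use \eqref{adversary}, with $z'>0$ if $Z\le2Z_0$
and $z'<0$ otherwise. We may assume $\mu_k\to0$, as otherwise there is nothing
to prove.

If $0\le Z\le2Z_0$, then $z$ increases, and $t=O(\sqrt\mu)$ by
Lemma~\ref{lem_worst}. So $Z\le Z^+\le Z_1$ for a constant $Z_1\ge2Z_0$. We fix
the threshold after $Z_1$. If $2Z_0<Z\le Z_1$, then $t=O(\mu^a)$ with $a>1/2$,
which gives $z/2\le z^+\le(1-t)z$. So $Z_0\le Z^+\le Z$. Since $\mu_k\to0$, the
ratio $Z$ enters $[Z_0,Z_1]$, and it then stays there.

For all large $k$ we thus have $t_k=O(\mu_k^a)$. As
$\mu_{k+1}\ge(1-t_k)\mu_k$, the quantity $\mu_k^{-a}$ grows by $O(1)$ per
iteration, and $\mu_k=\Omega(k^{-1/a})$. The steps have an infinite sum and
$\vartheta'$ decreases, so $\vartheta\ge\vartheta'/2$ for large $k$. Therefore
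\[
\|r_b^k\|\ge\vartheta\|b\|-O(\mu_k)=\Omega(\sqrt{\mu_k})=\Omega(k^{-1/(2a)}).
\qedhere
\]
\end{proof}

The matching upper bound is proved in Appendix~\ref{sec_appendix}. We obtain
the following theorem.

\begin{theorem}\label{thm_worst}
Consider any LOP that satisfies Assumption~\ref{ass}, has $b\ne0$ and has more
than one dual optimal solution.
\begin{enumerate}
\item[(a)] For every rule that selects acceptable steps $t_k\le\hat t_k$
independently of $\zeta$, some admissible errors give
$K(\zeta)=\Omega(\zeta^{-1-1/q})$ as $\zeta\to0$. These errors can be chosen
below any given positive constant in norm.
\item[(b)] Fix $\bar t\in(0,1)$ and take $t_k=\min\{\hat t_k,\bar t\}$. There
is $\bar\tau>0$ such that all admissible errors of norm at most $\bar\tau$ give
$K(\zeta)=O(\zeta^{-1-1/q})$.
\end{enumerate}
\end{theorem}

With these caps, the worst case on each such problem is $\Theta(\zeta^{-2})$
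for II-line and $\Theta(\zeta^{-1.5})$ for II-arc. The exponents $2$ and $1.5$
of \cite{IY} reappear as exact orders, with $1/\zeta$ in the place of $n$.

\section{Conclusion}\label{sec_conclusion}
We compared arc-search and line-search when the NES is solved to a residual of
$\eta\sqrt{\mu/n}$. Under random signs and condition \eqref{parameters}, the
arc can be exponentially faster than the line. Under worst-case errors, on the
problems of Theorem~\ref{thm_worst}, it only lowers the exponent of $1/\zeta$
from $2$ to $1.5$, and no Taylor arc of fixed order reaches the exponent $1$.

Our matrix is adapted to the distribution of random signs. We do not know
whether a separation also holds for errors that are uniform on a sphere, or
whether II-arc tolerates random errors on every LOP when \eqref{parameters}
holds. It also remains to determine whether the condition $\beta>2\sigma$
matters for the residuals of conjugate gradients.

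\appendix
\section{Appendix: proof of Theorem~\ref{thm_worst}(b)}\label{sec_appendix}
We use the following result of Mangasarian and Shiau~\cite{MS}. For fixed $A$
and $c$ there is $C$ such that, if $x^*$ is optimal for the right-hand side $b$
and the problem with $b+d$ has an optimal solution, then it has one within
distance $C\|d\|$ of $x^*$.

By \eqref{residual_step} and induction, $r_b=\nu r_b^0+(1-\nu)d$ with
$\|d\|\le2\bar\tau$. Let $A^\dagger$ be the pseudoinverse of $A$. For small
$\bar\tau$, the point $\bar x'=\bar x+A^\dagger d\ge\bar x/2$ is feasible for
$b+d$, and that problem has an optimal pair $(x',s')$ with $x'\ge x^*/2$ and
$x'=O(1)$. Also $s'=O(1)$, because $(\bar x')^\top s'=c^\top(\bar x'-x')$.

Apply \eqref{identity} with $\tilde x=\nu x^0+(1-\nu)x'$ and
$\tilde s=\nu s^0+(1-\nu)s'$. Since $\tilde x^\top\tilde s=O(\mu)$, both
$X^{-1}x^*$ and $\nu S^{-1}s^0$ are $O(1)$. Using $\bar x'$ instead of $x'$
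gives $s=O(1)$, and hence $X^{-1}=O(1/\mu)$. By \eqref{system},
\[
u^{(1)}\in\cU+X^{-1}(x^*+A^\dagger r^{(1)})-e,\qquad
v^{(1)}\in\cV+\nu S^{-1}(s^*-s^0),
\]
and $u^{(j)}\in\cU+X^{-1}A^\dagger r^{(j)}/j!$ and $v^{(j)}\in\cV$ for $j\ge2$.
So \eqref{projection} gives $\|u^{(j)}\|,\|v^{(j)}\|=O(\mu^{-j/2})$, and
Lemma~\ref{lem_step} gives $t_k=\Omega(\mu_k^a)$. By \eqref{tests},
$\mu_k^{-a}$ grows by $\Omega(1)$ per iteration, so $\mu_k=O(k^{-1/a})$.
Lemma~\ref{lem_residual} applies with $c_0=1-\bar t$ and yields
$\|(r_b^k,r_c^k)\|=O(k^{-1/(2a)})$. Hence $K(\zeta)=O(\zeta^{-2a})$. \qed

\end{document}
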